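# Linear Programming Bounds On A Protein's Free Energy In The 2D Lattice: Nearly Tight For Almost All Strings, And For All Strings Up To Loop Insertions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carr, Hart and Newman asked for efficiently computable upper bounds on the number of contacts in the 2D HP model that improve on the bound given by parity. We give two linear programs whose bounds are valid for every string, under any contact weights in $[0,1]$ on the square lattice. Fix $\epsilon>0$ and let $n$ be the length of the string. The first program has quasi-polynomial size. For every input, its bound is attained to within $\epsilon n$ by a folding of a string obtained by inserting polar loops, of polynomial length, at no more than $\epsilon n$ places. The second program has polynomial size. Its bound is within $\epsilon n$ of the optimum of the unmodified string for all but an exponentially small fraction of the strings of each composition.

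## 1 Introduction

In Dill's HP model [5], a protein is a binary string $S=s_1\ldots s_n$, with 1 for a hydrophobic residue and 0 for a polar one. A *folding* lays the string along a self-avoiding walk in the square lattice. A *contact* is a pair of non-consecutive elements on adjacent lattice points. We allow any fixed finite alphabet $\Sigma$ containing the letter 0, and any fixed symmetric rational weights $\omega:\Sigma^2\to[0,1]$. The *value* of a folding is the sum of $\omega(s_i,s_j)$ over its contacts, and $\mathrm{OPT}(S)$ is the largest value. The HP model is the case $\omega(a,b)=ab$, and it is already NP-hard [4].

Let $\mathcal O[S]$ and $\mathcal E[S]$ count the 1's in odd and in even positions. In the HP model, bipartiteness of the lattice gives the *parity bound*

$$\mathrm{OPT}(S)\le 2\min\{\mathcal O[S],\mathcal E[S]\}+2. \tag{1}$$

The approximation ratios 1/4 of Hart and Istrail [8] and 1/3 of Newman [17] are both measured against (1). Carr, Hart and Newman [3] asked for the best bound that can be computed efficiently. They gave a linear program that is never worse than (1), and showed that it can still be off by a factor approaching 2. Giaquinta and Pozzi [6] later gave another bound that improves on (1) in some cases. We know of no earlier efficiently computable bound whose error is proved to be an arbitrarily small fraction of $n$, even on typical strings.

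Our first result concerns all strings. A *$k$-extension* of $S$ is a string obtained by inserting runs of 0's of even length between consecutive elements, at no more than $k$ places.

**Theorem 1** *For every $0<\epsilon\le 1$ and every string $S$ of length $n\ge2$, one can build and solve, in time $\exp(O(\epsilon^{-4}\log^5 n))$, a linear program that yields a bound $U_T(S)\ge \mathrm{OPT}(S)$. In the same time one can find an $\epsilon n$-extension of $S$, of length $O(n^4)$, together with a folding of it of value at least $U_T(S)-\epsilon n$.*

The bound (1) is unchanged by such insertions. Theorem 1 implies that, up to $O(\epsilon n)$, the bound $U_T$ is at least as strong as *every* upper bound that grows by $O(1)$ per insertion, whether or not that bound is computable (Corollary 1).

Our second result uses no insertions and needs only polynomial time.

**Theorem 2** *For every fixed $\epsilon>0$ there is a linear program, built and solved in polynomial time, that yields a bound $U_B(S)\ge\mathrm{OPT}(S)$ for every string $S$. There are $c>0$ and $n_0$ such that, for $n\ge n_0$,*

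$$\Pr\big[\,U_B(S)>\mathrm{OPT}(S)+\epsilon n\,\big]\le e^{-cn}$$

*whenever $S$ has $n$ independent, identically distributed letters, and also whenever $S$ is a uniformly random rearrangement of a given string of length $n$.*

The errors are additive, so both theorems concern the energy per residue. For long HP strings with at least $\delta n$ 1's of each parity, $\mathrm{OPT}(S)=\Omega(\delta n)$ by [8], and the relative errors are $O(\epsilon/\delta)$.

Dynamic programs over substrings have been applied to HP folding by Hockenmaier, Joshi and Dill [9], and to planar RNA structures, with ratio 1/2, by Ieong et al. [10]. Our first program works with unions of polylogarithmically many substrings. It combines the shifting technique (see Baker [2]) with the idea of repeatedly discarding a light separator, as used by Adamaszek and Wiese [1]. The passage from a dynamic program to a linear program follows Martin, Rardin and Campbell [15].

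**Overview** Section 2 describes a folding as a planar arrangement of small rigid tiles and proves Theorem 1. Section 3 gives a packing program on blocks of logarithmic length and proves Theorem 2. Section 4 compares the new bounds with earlier ones, and Section 5 says what remains open. The longer proofs are in the Appendix.

## 2 A Formulation With Tiles

### 2.1 Notation

Let $I=\{1,\ldots,n\}$. A *bond* is a pair $\{i,i+1\}$. Logarithms are natural unless a base is shown. We use three published results.

* **Separators** [13]. The vertices of a planar graph with $b$ vertices and non-negative vertex weights can be partitioned into $A,B,Z$ so that no edge joins $A$ to $B$, $|Z|\le\sqrt{8b}$, and each of $A,B$ has at most 2/3 of the total weight.
* **Fragmentation** [14]. For every $\eta>0$ there is a $C$ such that, in any planar graph with $b$ vertices, some set of at most $\eta b$ vertices can be removed to leave components with at most $C$ vertices each.
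* **Concentration** [16]. Let $g$ be a function of $N$ independent letters that changes by at most 4 when one letter changes. Then each of the events $g\ge\mathbb Eg+t$ and $g\le\mathbb Eg-t$ has probability at most $\exp(-t^2/(8N))$.

The *touching graph* of a family of disjoint lattice paths has one vertex per path. Two paths are joined when they contain adjacent lattice points. This graph is a minor of the lattice, so it is planar.

**Lemma 1** *Given $N$ occupied lattice points and an integer $D\ge 2$, the lattice can be cut into a grid of $D\times D$ cells so that at most $2N/D$ adjacent pairs of occupied points lie in different cells.*

**Proof:** There are at most $2N$ adjacent pairs. Shift a fixed grid by $(a,a)$ for $a=0,\ldots,D-1$. Each pair is separated by exactly one shift. □

For the rest of Section 2, set

$$D=\lceil 4/\epsilon\rceil,\qquad h=\lceil\log_{3/2}n\rceil,\qquad m=\lceil 32h^3(6/\epsilon)^2\rceil,\qquad W=mhD^2.$$

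Thus $W=O(\epsilon^{-4}\log^4n)$. We assume $n>D^2$, since shorter strings can be solved exactly by enumeration within the time allowed.

### 2.2 Tiles and States

For $X\subseteq I$, let $\partial X$ be the set of *half-bonds* $(i,j)$ with $i\in X$, $j\in I\setminus X$ and $|i-j|=1$. A *tile* consists of a non-empty set $X\subseteq I$ and the following data.

1. The elements $i\in X$ are placed on distinct points $(x_i,y_i)$ of a $D\times D$ square. Consecutive elements are adjacent, and $i+x_i+y_i$ has the same parity for all $i\in X$.
2. Each $(i,j)\in\partial X$ is given its own lattice edge, called its *port*, leading from the point of $i$ out of the square.

The value $\mathrm{val}(t)$ of a tile $t$ is the weight of the contacts among its own elements.

An *assembly* is a non-empty set of tiles with disjoint index sets. Its value is the sum of their values, and its index set $X$ is the union of theirs. A bond joining two of its tiles is *cut*.

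We define two permutations of the half-bonds of all the tiles in an assembly. The permutation $\rho$ sends a half-bond to the next one clockwise around its tile. The involution $\iota$ exchanges the two halves of each cut bond and fixes $\partial X$. The *state* of the assembly is $(X,\pi,k,\chi)$, where

* $\pi$ is the permutation of $\partial X$ obtained by iterating $\rho\iota$ until it first returns to $\partial X$;
* $k$ is the number of cut bonds;
* $\chi$ is the number of tiles, minus $k$, plus the number of cycles of $\rho\iota$ that avoid $\partial X$.

Suppose $X=I$. The tiles and cut bonds then form a connected multigraph with rotation system $\rho$, and the cycles of $\rho\iota$ are its faces. By Euler's formula, this rotation system is planar exactly when $\chi=2$. We call a state *final* if $X=I$, $\chi=2$ and $k\le\epsilon n$.

**Lemma 2** *If two assemblies have disjoint index sets and states $\sigma,\tau$, then the state of their union can be computed from $\sigma$ and $\tau$ alone. We denote it by $\sigma\oplus\tau$.*

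**Proof:** Let the index sets be $X,Y$, joined by $r$ bonds. Let $\beta$ exchange the two halves of each of these bonds. The permutation $\rho\iota$ of the union is $\beta$ followed by the two old permutations $\rho\iota$. Its first-return map on $\partial X\cup\partial Y$ is therefore $\psi=(\pi_X\cup\pi_Y)\beta$.

The new $\pi$ is the first-return map of $\psi$ on $\partial(X\cup Y)$. The new $k$ is $k_X+k_Y+r$. The new $\chi$ is $\chi_X+\chi_Y-r$ plus the number of cycles of $\psi$ avoiding $\partial(X\cup Y)$. □

An assembly is *narrow* if its index set is a union of at most $W$ intervals, and it is either one tile or the disjoint union of two narrow assemblies.

There are at most $(n+1)^{D^2}(2n+1)^{4D}$ tiles. A union of at most $W$ intervals has at most $\min\{2W,n\}$ half-bonds, so narrow assemblies have $n^{O(W)}$ states in all. By Lemma 2, we can list these states in order of increasing $|X|$ in time $n^{O(W)}$.

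### 2.3 The Linear Program

There is a variable $y_t$ for each tile $t$, whose state we write as $\sigma(t)$. There is a variable $z_{\sigma\tau}$ for each unordered pair of listed states whose index sets are disjoint and together form at most $W$ intervals. If these sets cover $I$, we keep the variable only when $\sigma\oplus\tau$ is final.

LP$_T$:

$$
\begin{aligned}
\max\ & \sum_t \mathrm{val}(t)\,y_t\\
\text{subject to: } & \sum_{t:\,\sigma(t)=\sigma}y_t+\sum_{\tau\oplus\tau'=\sigma}z_{\tau\tau'}=\sum_\tau z_{\sigma\tau}\qquad \text{for each listed }\sigma\text{ with }X\ne I,\\
& \sum_{\sigma\oplus\tau\text{ final}}z_{\sigma\tau}=1,\qquad y,z\ge0 .
\end{aligned}
$$

**Lemma 3** *The optimum of LP$_T$ is the largest value of a narrow assembly with a final state. Such an assembly can be found in time $n^{O(W)}$.*

**Proof:** The tiles and unions that build such an assembly give a 0-1 solution of the same value.

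Conversely, let $V(\sigma)$ be the largest value of a narrow assembly with state $\sigma$. By Lemma 2, $V(\sigma\oplus\tau)\ge V(\sigma)+V(\tau)$. Every feasible solution therefore satisfies

$$\sum_t\mathrm{val}(t)y_t\le\sum_tV(\sigma(t))y_t+\sum z_{\sigma\tau}\big(V(\sigma\oplus\tau)-V(\sigma)-V(\tau)\big)=\sum_{\sigma\oplus\tau\text{ final}}z_{\sigma\tau}V(\sigma\oplus\tau).$$

The right side is an average of values of $V$ at final states.

Finally, $V(\sigma)$ is attained by a tile or equals $V(\tau)+V(\tau')$ for some $\tau\oplus\tau'=\sigma$. So $V$ and the optimal assemblies can be computed in order of increasing $|X|$. □

### 2.4 Validity and Rounding

The next two lemmas pass from foldings to assemblies and back. Both are proved in the Appendix.

**Lemma 4** *Some narrow assembly with a final state has value at least $\mathrm{OPT}(S)-\epsilon n$.*

**Lemma 5** *Given an assembly with a final state, one can construct in polynomial time an $\epsilon n$-extension of $S$, of length $O(n^4)$, and a folding of it whose value is at least that of the assembly.*

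**Proof of Theorem 1:** Let $U_T(S)$ be the optimum of LP$_T$ plus $\epsilon n$. Lemmas 3 and 4 give $U_T(S)\ge\mathrm{OPT}(S)$. Lemmas 3 and 5 give the extension and its folding. The running time is $n^{O(W)}$. □

## 3 A Linear Model Of Polynomial Size

### 3.1 Block Constraints

Fix $0<\epsilon\le1$ and put $\eta=\epsilon/9$. Take $C$ from the fragmentation theorem, and let $L=\lceil16C\eta^{-2}\log n\rceil$. Divide $S$ into $\lfloor n/L\rfloor$ *blocks* of length $L$, leaving fewer than $L$ elements over.

For a family $Q$ of strings, let $v(Q)$ be the largest value of a placement of its members as disjoint lattice paths. Here every adjacent pair counts as a contact unless its elements are consecutive in one member. A *cluster* is a non-empty set of at most $C$ blocks. We use one variable for each cluster.

LP$_B$:

$$\max\sum_Qv(Q)\,y_Q\qquad\text{subject to: }\quad\sum_{Q\ni J}y_Q\le1\ \text{ for each block }J,\qquad y\ge0.$$

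There are at most $n^C$ variables. The connected components of a placement of a cluster can be translated into a square of side $2CL$ without losing a contact. Hence $v(Q)$ is found by trying at most $(2CL)^{2C}4^{CL}=n^{O(1)}$ placements. Let $U_B(S)$ be the optimum of LP$_B$ plus $3(\eta n+L)$.

**Lemma 6** *For every string, $U_B(S)\ge\mathrm{OPT}(S)$.*

**Proof:** Take an optimal folding and apply fragmentation to the touching graph of the blocks. The removed blocks and the leftover elements hold at most $\eta n+L$ elements, each in at most three contacts. Every other contact lies within one remaining component. Set $y_Q=1$ for each such component $Q$. □

### 3.2 The Gap On Random Strings

LP$_B$ may combine blocks from any parts of the string, and it never asks how they are to be connected. We must show that this freedom is nearly worthless for a random string. Simple concatenation does not suffice: the ends of a block may be buried, and appending letters can lower the optimum [12]. We use the following deterministic lemma, which is proved in the Appendix.

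**Lemma 7** *Consider at most $2N^{2/3}$ disjoint lattice paths with $N$ points in total. There is a self-avoiding walk with $N$ points, and a bijection from the old points to its points, such that:*

*(a) the bijection cuts the paths into $O(N/\log^2N)$ segments, and then reorders them and reverses some of them;*

*(b) all but $O(N/\sqrt{\log N})$ contacts are mapped to contacts.*

Fix a distribution on $\Sigma$. Let $\mu(N)=\mathbb E[\mathrm{OPT}(S)]/N$ for a string of $N$ independent letters. The next lemma is also proved in the Appendix. Its constants do not depend on the distribution.

**Lemma 8** *(a) If $Q$ consists of at most $2N^{2/3}$ independent random strings, with fixed lengths summing to $N$, then $\mathbb E\,v(Q)\le N\mu(N)+O(N/\sqrt{\log N})$.*

*(b) If $n\ge N^{3/2}$, then $\mu(N)\le\mu(n)+O(1/\sqrt{\log N})$.*

**Proof of Theorem 2:** Validity is Lemma 6. Suppose first that the letters are independent and $n$ is large. Lemma 8 with $N=|Q|L$ gives $\mathbb E\,v(Q)\le(\mu(n)+\eta)|Q|L$ for every cluster $Q$. Call $Q$ *rich* if $v(Q)>(\mu(n)+2\eta)|Q|L$. By concentration, this has probability at most $e^{-\eta^2L/8}$.

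Disjoint clusters are independent. With $t=\lceil\eta n/(C^2L)\rceil$, the probability that there are $t$ disjoint rich clusters is therefore at most

$$\big(n^Ce^{-\eta^2L/8}\big)^t\le e^{-\eta^2Lt/16}\le e^{-\eta^3n/(16C^2)}.$$

Suppose this does not happen. A maximal disjoint family of rich clusters then contains at most $\eta n/(CL)$ blocks, and every rich cluster contains one of these blocks. So in any feasible solution, the variables of rich clusters sum to at most $\eta n/(CL)$. Since $v(Q)\le2CL$, rich clusters contribute at most $2\eta n$ to the objective.

The block constraints give $\sum_Q|Q|Ly_Q\le n$, so the other clusters contribute at most $(\mu(n)+2\eta)n$. Also, $\mathrm{OPT}(S)\ge(\mu(n)-\eta)n$ except with probability at most $e^{-\eta^2n/8}$. Outside the two exceptional events,

$$U_B(S)\le\mathrm{OPT}(S)+8\eta n+3L\le\mathrm{OPT}(S)+\epsilon n .$$

For rearrangements of a given string, draw independent letters with that string's letter frequencies. The most likely vector of letter counts is that of the given string, so it occurs with probability at least $(n+1)^{-|\Sigma|}$. Conditioning on it produces a uniform rearrangement, and multiplies the failure probability by at most $(n+1)^{|\Sigma|}$. □

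## 4 Comparison With Earlier Bounds

**Corollary 1** *Let $B$ be any function with $B(S)\ge\mathrm{OPT}(S)$ for all strings. Suppose that inserting one even run of 0's never raises $B$ by more than $K\ge0$. Then $U_T(S)\le B(S)+(K+1)\epsilon n$ for every $S$.*

**Proof:** For the extension $S'$ of Theorem 1, we have $U_T(S)-\epsilon n\le\mathrm{OPT}(S')\le B(S')\le B(S)+K\epsilon n$. □

The improvement over (1) can be linear in $n$. Consider the HP string

$$S_k=(111000)^k\,0\,(11111000)^k,$$

which has $n=14k+1$ and $\mathcal O[S_k]=\mathcal E[S_k]=4k$. Lemma 9 is proved in the Appendix.

**Lemma 9** *Every $t$-extension of $S_k$ has optimum at most $8k-k/98+5t/2+1$. Consequently, for $\epsilon=10^{-4}$ and large $k$, we have $U_T(S_k)\le8k-k/200$.*

By contrast, consider LP$_2$ of [3] on an $s\times s$ window, with $s$ even, $s^2>n$, and no element pinned. It never gains a linear amount over (1).

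To see this, give the edges along each side of the window the weights $\theta=\frac12,\frac14,\frac12,\ldots,\frac12$, and give all other edges $\theta=\frac14$. The weights at each point sum to 1. Let $M=\min\{\mathcal O[S],\mathcal E[S]\}$. In the variables of [3], set every $x$ to $2/s^2$, and set $E^\pm_{ivw}=2\theta_{vw}/s^2$ and $h_{(vw)}=2M(1-2\theta_{vw})/s^2$. This solution is feasible and has value $2M(1-2/s)$.

With larger alphabets, counting free neighbors can be far from the truth even on random strings. Take $\kappa\ge2$ equally likely letters, with weight 1 for equal letters and 0 otherwise. Counting neighbors gives the bound $n+1$. There are at most $16^n$ ways to choose a folding and a set of its contacts, and any $t$ contacts contain a forest with at least $t/2$ edges. A union bound gives $\mathrm{OPT}(S)\le10n/\log_2\kappa$ with probability at least $1-2^{-n}$. By Theorem 2, LP$_B$ almost always certifies this to within $\epsilon n$.

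## 5 Discussion

Theorem 1 is not an approximation scheme for the unmodified string. The inserted loops are few but may be long, and we do not improve the worst-case ratio 1/3. Because the errors are additive, neither theorem helps when a string has $o(n)$ 1's, as in the factor-2 example of [3]. The programs are also much too large for use on benchmark strings.

We have not determined whether (1) is itself asymptotically exact on random HP strings. Theorem 2 gives a nearly tight certificate in either case. Both theorems rely on planarity, and their analogues for the cubic lattice are not addressed here.

## 6 Appendix

**Proof of Lemma 4:** Fix an optimal folding and choose cells by Lemma 1. At most $\epsilon n/2$ bonds and contacts cross between cells. A *piece* is a maximal run of consecutive elements in one cell, so it has at most $D^2$ elements.

*Splitting.* We recursively split sets that are unions of pieces, starting from $I$ at depth 0. A set at depth $d$ will have at most $(2/3)^dn$ elements and consist of at most $1+dm$ intervals. A set with at most $mD^2$ elements is *terminal* and is not split. Every non-terminal set therefore has depth less than $h$.

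Let $X$ be non-terminal. Scan its pieces in order, closing a group as soon as it has at least $|X|/m$ elements. This gives at most $m$ groups, each of size at most $|X|/m+D^2\le2|X|/m$. Cutting the intervals of $X$ at the group boundaries gives at most $(d+1)m\le hm$ segments.

Apply the separator theorem to the touching graph of these segments, weighted by their sizes. We obtain a partition $X=A\cup B\cup Z$ into unions of segments. No element of $A$ is adjacent in the lattice to an element of $B$. Moreover $|A|,|B|\le2|X|/3$, and

$$|Z|\le\sqrt{8hm}\cdot\frac{2|X|}m\le\frac{\epsilon|X|}{6h}.$$

We set $Z$ aside and recurse on $A$ and $B$, which satisfy the conditions for depth $d+1$. Sets at the same depth are disjoint, so at most $\epsilon n/6$ elements are set aside in total.

*Tiles.* Each piece that was set aside becomes a tile. For each terminal set and each cell, every connected component of the points of that set in that cell also becomes a tile. Here connectivity means lattice adjacency.

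All tiles keep their positions within their cells. Each is a union of pieces, so its half-bonds leave the cell and serve as its ports. The cut bonds are exactly the bonds between cells, so $k\le\epsilon n/2$.

Consider a contact within one cell, neither end of which was set aside. Its ends are never separated by a split, so they lie in the same tile. Each element is in at most three contacts. The value lost is thus at most $\epsilon n/2+3\epsilon n/6=\epsilon n$.

*Planarity.* Choose a spanning tree of lattice edges in each tile. These trees and the cut bonds form a subgraph of the lattice. Contracting the trees gives a plane drawing of the multigraph of tiles.

View a cell as a closed square whose boundary passes through the midpoints of the edges leaving it. A tile's tree, together with the inner halves of its ports, is a plane tree in this square. The order of the ports around the tree is therefore their order along the boundary. So the drawing has rotation system $\rho$, and $\chi=2$.

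*Narrowness.* Split a non-terminal $X$ first into $A\cup B$ and $Z$, and then split $A\cup B$ into $A$ and $B$, omitting empty sets. Each of these sets has at most $hm\le W$ intervals. Take $Z$ apart by repeatedly removing its leftmost piece, which never increases the number of intervals. A terminal set has at most $mD^2\le W$ elements, so its tiles can be removed in any order. □

**Proof of Lemma 5:** A *box* is a lattice rectangle that holds some translated tiles and some disjoint connecting paths. Each port of these tiles is either already joined to the other half of its bond, or continued by a path, called a *wire*, to an edge leaving the rectangle. We require $i+x_i+y_i$ to be even for every element. Initially each tile, suitably translated, is a box.

We can enlarge a box by the ring of lattice points around it, extending each wire straight through the ring. Different wires meet the ring at different points, none of which is a corner. While doing so, we may also perform one of two moves.

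* *Turn.* Lead the clockwise-last wire of one side along the ring to the corner, and let it leave as the first wire of the next side.
* *Join.* Connect two cyclically consecutive wires along the arc of the ring between them.

Both moves preserve the cyclic order of the remaining wires. With $O(n)$ turns, we can bring all wires to the top side, with any prescribed wire rightmost or leftmost.

Take a spanning tree of the multigraph of tiles and process its edges one at a time. Each edge has its two wires in different boxes. Bring all wires of both boxes to the top, with this edge's wire rightmost in the first box and leftmost in the second. Put the second box to the right of the first with their top rows level, leaving one empty column between them if parity requires it. Take the bounding rectangle and join the two wires. On the rotation system this is contraction of the edge, which preserves planarity.

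We are left with one box, corresponding to a planar rotation system with one vertex and $\ell$ loops. If $\ell\ge1$, there are $\ell+1$ faces of total length $2\ell$, so some face has length 1. The two wires of that loop are cyclically consecutive. Join them and repeat.

The result is a self-avoiding walk through $1,\ldots,n$ in order, in which each cut bond has been replaced by a path. The ends of such a path have opposite parity, so it has an even number of inner points. Label these points 0. Every contact inside a tile survives, and new contacts have non-negative weight.

There are $O(n^2)$ moves, and the initial boxes have total side length at most $nD\le n^2$. So the last box has sides $O(n^2)$, and the walk has length $O(n^4)$. □

**Proof of Lemma 7:** We may assume that $N$ is large. In this proof, let

$$D=\lceil\log^2N\rceil,\qquad r=\lceil\log N\rceil,\qquad q=\lceil\sqrt{\log N}\,\rceil .$$

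We close the paths into cycles, merge cycles that touch often, and concatenate the rest. Cutting into cells and patching is in the spirit of Karp [11], and the last step is Hammersley's concatenation of polygons [7].

*Step 1: cutting.* Choose cells by Lemma 1, and cut the paths wherever they change cells. The number of pieces is at most $P=2N^{2/3}+2N/D=O(N/D)$. Delete the pieces containing an end of an original path, which removes $O(N^{2/3}D^2)$ points. Each remaining piece has two *ports*, namely the edges by which its path left the cell. Discard the cells that are now empty. At most $P$ cells and $2P$ ports remain.

*Step 2: closing.* The *pattern* of a cell is its set of ports, taken relative to the cell. Cells with at most $q$ ports have at most $(4D+1)^q=N^{o(1)}$ patterns. Among these cells, form as many groups as possible of $q^2$ cells with the same pattern.

Arrange each group as a $q\times q$ array. Reflect the cell in column $a$ and row $b$ left-to-right if $a$ is odd, and top-to-bottom if $b$ is odd. Neighboring cells then have mirror-image patterns. Their ports on the common side coincide, and we use these edges to join their pieces.

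Every other cell becomes a $1\times1$ array. There are at most $2P/q+q^2N^{o(1)}=O(N/(Dq))$ such cells.

An even number of ports leave each array, since each piece has two ports and the inner ones have been paired. Number the outer ports in cyclic order. Join the first to the second, the third to the fourth, and so on, along the ring of points around the array. The total number of new points is

$$O(qD)\cdot\frac{P}{q^2}+O(D)\cdot O\!\left(\frac N{Dq}\right)=O(N/q).$$

Place the arrays far apart. We now have at most $P$ disjoint lattice cycles, with at most $2N$ points in total.

*Step 3: merging.* Suppose that $uv$ and $u'v'$ are vertex-disjoint lattice edges, that $u,u'$ are within distance $r$ along one cycle, and that $v,v'$ are within distance $r$ along another. Delete the edges and inner points of the two short arcs, and add $uv$ and $u'v'$. This merges the two cycles. Repeat for as long as possible. There are at most $P$ merges, and they delete at most $2rP=O(N/\log N)$ points.

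Few adjacent pairs now lie on different cycles. To see this, partition the cycles into at most $2N/r+P$ arcs of at most $r$ points each. Their touching graph is planar, so it has $O(N/\log N)$ edges. For two arcs on different cycles, no two lattice edges between them are disjoint, since no merge is possible. These edges therefore form a star, and there are at most four of them. So $O(N/\log N)$ adjacent pairs lie on different cycles.

*Step 4: concatenating.* Every lattice cycle has a vertical edge in its leftmost column and another in its rightmost column. Translate the cycles into consecutive, disjoint ranges of columns, so that the chosen right edge of each is beside the chosen left edge of the next. Replace each such pair of vertical edges by the two horizontal edges between them. This gives one cycle, with at most $N+O(N/q)$ points.

Open this cycle at a vertical edge in its rightmost column. If the resulting walk has more than $N$ points, truncate it to $N$. If it has fewer, extend one end straight to the right.

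*The bijection.* Each merge, concatenation, opening and truncation cuts the pieces at $O(1)$ further places. Hence the surviving old points form $O(P)$ segments that are consecutive both in the old paths and in the new walk. The deleted old points form $O(P)$ intervals, and so do the remaining positions of the walk. These two sets have the same size, and matching them in order takes $O(P)$ more segments. This proves (a).

Cells were moved rigidly in Step 2, and cycles were moved rigidly in Step 4. So an old contact is lost only if it crossed between cells, lost an endpoint, became an edge of a cycle in a merge, or joined different cycles after Step 3. Each case accounts for $O(N/q)$ contacts. This proves (b). □

**Proof of Lemma 8:** We may assume that $N$ is large.

(a) Let $T$ be the concatenation of the strings in $Q$. Let $\Pi$ be the set of permutations of its positions that have the form in Lemma 7(a). A segment is specified by its start, length and direction. Hence $\log|\Pi|\le KN/\log N$ for an absolute constant $K$. Applying Lemma 7 to an optimal placement gives

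$$v(Q)\le\max_{\sigma\in\Pi}\mathrm{OPT}(\sigma T)+O(N/\sqrt{\log N}).$$

For each fixed $\sigma$, the string $\sigma T$ has independent letters with the given distribution. Put $t=4\sqrt K\,N/\sqrt{\log N}$. By concentration and a union bound, the maximum exceeds $N\mu(N)+t$ with probability at most $\exp(-KN/\log N)$. It never exceeds $2N$. Taking expectations proves (a).

(b) Suppose first that $N^{3/2}\le n\le N^3$. Take $\lfloor n/N\rfloor$ random strings of length $N$, and one shorter string if needed, with total length $n$. There are at most $2n^{2/3}$ of them. Folding them optimally and far apart gives expected value at least $n\mu(N)-2N$. Since $N\le n^{2/3}$, part (a) yields

$$\mu(N)\le\mu(n)+O(1/\sqrt{\log n}).$$

For general $n\ge N^{3/2}$, let $N_j=N^{2^j}$ and choose $j$ with $N_j^{3/2}\le n<N_j^3$. Apply the last inequality along the sequence $N_0,N_1,\ldots,N_j,n$. The errors are bounded by a geometric series with sum $O(1/\sqrt{\log N})$. □

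**Proof of Lemma 9:** Fix a folding of a $t$-extension of $S_k$. Call a 1 *defective* if it is the first element of the string, or belongs to a run of 1's that was split by an insertion, or has fewer than two contacts with 1's. Let $u$ be the first element of one of the $k$ runs of length 3 in $S_k$. We claim that some defective 1 lies within $\ell_\infty$-distance 3 of $u$.

Suppose not, and call a lattice point *blank* if it holds no 1. Near $u$, every lattice edge from a 1 to a blank point is a bond. The runs of 1's there have length at least 3, and all runs of 0's have length at least 2. So an end of a run of 1's has exactly one blank neighbor, an inner element has none, and a blank point is adjacent to at most one of these 1's.

This gives a rule. Let $e,e'$ be perpendicular unit vectors. If $p$ holds a 1 and $p+e$ is blank, then $p+e'$ holds a 1 and $p+e+e'$ is blank. In particular, $p+e'$ is also an end.

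Put $u$ at $(0,0)$, with its blank neighbor at $(-1,0)$. By the rule, $(0,y)$ is an end for $|y|\le2$. The element next to an end in its run is inner. So for $|y|\le1$, the run from $(0,y)$ continues to an inner element at $(1,y)$. The other end of the run of $u$ must then be at $(2,0)$.

The points $(2,\pm1)$ are adjacent to inner elements, so they hold 1's. The blank neighbor of $(2,0)$ is therefore $(3,0)$. By the rule, $(2,1)$ and $(2,2)$ are ends and $(3,1)$ is blank. So the run from $(2,1)$ continues to $(1,1)$.

Thus $(0,1),(1,1),(2,1)$ is an unsplit run of length 3, and its ends have the parity opposite to that of $u$. But all runs of length 3 in $S_k$ have their ends in odd positions, and even insertions preserve parity. This contradiction proves the claim.

A defective 1 serves at most 49 choices of $u$, so there are at least $k/49$ defective 1's. All but $5t+1$ of them have fewer than two contacts with 1's. Each of the $8k$ 1's has at most two contacts, except the first, which has at most three. The value is therefore at most

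$$\tfrac12\big(16k+1-(k/49-5t-1)\big)=8k-k/98+5t/2+1 .$$

Theorem 1 now gives $U_T(S_k)\le8k-k/98+\frac72\epsilon(14k+1)+1$. For $\epsilon=10^{-4}$ and large $k$, this is at most $8k-k/200$. □
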